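# THE PRICE OF GAUSSIAN CONDITIONAL PATHS: SHARP WORST-CASE GAPS FOR INTERACTING PARTICLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation-free solvers for stochastic control between two snapshots commonly join each pair of endpoints by a Gaussian path. Under nonconvex potentials and pairwise interactions, the optimal paths need not be Gaussian. Here we determine the worst-case cost of this restriction for the objective that Constructive CytoBridge (CCB) minimizes before its regression step. We assume potentials bounded in $C^4$, compactly supported marginals, and $n$ source points drawn independently from a bounded density. At small noise $\nu$ and interaction strength $w\le1$, the worst-case expected gap of the best Gaussian paths is $\Theta(\nu^{3/2}+w^2/n^2)$, with constants depending on the dimension and the assumed bounds. For CCB's diagonal covariances in dimension at least two, it is $\Theta(\nu+w^2/n^2)$, an order already reached without learning any covariance. Neither additional smoothness nor mixtures of a fixed number of Gaussians improve the exponent $3/2$. The upper bounds require no convexity, and no uniqueness or nondegeneracy of least-action paths.

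## 1 INTRODUCTION

Least-action principles are a common way to interpolate between population snapshots. The action combines a control cost with potentials describing the environment and the interactions between particles (Neklyudov et al., 2024; Liu et al., 2024). Conditioning on endpoints splits the unknown process into a transport plan and a family of conditional paths.

Gaussian conditional paths make this decomposition practical because they can be sampled without integrating an SDE. CCB (Anonymous, 2027) optimizes them jointly with the plan in the presence of pairwise interactions. Its authors list the expressiveness of Gaussian paths as a limitation. Their benchmarks with known optimal control do not test it, because those potentials are linear or quadratic and the exact bridges are Gaussian.

However, the usual tools for Gaussian approximation do not settle the question. Laplace's method needs a nondegenerate minimizer, whereas a smooth potential may admit a continuum of least-action paths between two points. Moreover, the effective potential and the transport plan depend on each other and on the sample, so degenerate endpoint pairs cannot be assumed to be rare.

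Here we determine the worst-case order of the gap for $C^4$-bounded potentials, compactly supported marginals, and a source sampled from a bounded density. Our main contributions are:

- We prove that Gaussian paths lose $O(\nu^{3/2}+w^2/n^2)$ in expectation, and that translated Brownian bridges lose $O(\nu+w^2/n^2)$.
- We construct smooth instances matching both bounds at small noise, jointly in $\nu$, $n$ and $w\le1$. In dimension at least two, CCB's diagonal paths have the slower rate.
- We show that the exponent $3/2$ persists for mixtures with any fixed number of components, even on one instance that does not depend on $\nu$.

## 2 RELATED WORK AND PRELIMINARIES

### 2.1 Related Work

**Gaussian paths in stochastic control.** GSBM (Liu et al., 2024) and CCB optimize Gaussian conditional paths, and Du et al. (2024) also use mixtures. Ganguly et al. (2026) and Huang (2026) study the loss from joining components of Gaussian mixtures by Gaussian Schrödinger bridges, and Huang obtains sharp asymptotics. That loss comes from restricting the coupling in a problem without potentials. We leave the coupling free and restrict the conditional paths.

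**Variational Gaussian approximation.** The closest path-space analysis is by Lu et al. (2017), who find the low-temperature $\Gamma$-limit of the best Gaussian approximation to a bridge with fixed endpoints. Rates are known for unconditioned diffusions (Sanz-Alonso & Stuart, 2017) and near a nondegenerate mode in finite dimension (Katsevich & Rigollet, 2024). We know of no earlier rate that is uniform over nonconvex potentials and allows an optimized plan or interactions.

**Convexification and semiconcavity.** For $n$ agents coupled through a convex function of a $q$-dimensional aggregate, Bonnans et al. (2023) bound the relaxation gap by $O(\min(q,n)/n^2)$. A general kernel corresponds to $q=\infty$, where that bound is of order $1/n$. In our setting, randomness of the sources gives $1/n^2$. We borrow the principle that optimal transport avoids the cut locus (Cordero-Erausquin et al., 2001), the Hessian–covariance identity for entropic potentials (Chewi & Pooladian, 2023), and the use of integrated Hessian bounds (Carlier et al., 2023).

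### 2.2 The Endpoint-Conditioned Objective

Set $\varepsilon=2\nu\in(0,1]$. For $z=(x,y)$, write a path as $X_t=(1-t)x+ty+h_t$ with $h_0=h_1=0$. Let $Q$ be the law of $\sqrt\varepsilon$ times a standard Brownian bridge in $\mathbb R^d$. A *candidate* is a law $M(dz,dh)=\pi(dz)P^z(dh)$ with $\pi\in\Pi(\mu_0,\mu_1)$, and $\rho_t$ denotes the law of $X_t$ under $M$. The objective in Proposition 1 and Corollary 1 of CCB is

$$J(M)=\varepsilon\,\mathrm{KL}(M\,|\,\mu_0\otimes\mu_1\otimes Q)+\frac12\int|y-x|^2d\pi-\int_0^1\Big[\int V d\rho_t+\frac12\iint W\,d\rho_t\,d\rho_t\Big]dt. \tag{1}$$

The *gap* of a family of paths is the infimum of $J$ over candidates with every $P^z$ in that family, minus the unrestricted infimum. The plan and the dependence of $P^z$ on $z$ remain free. We write

- $\Delta_{\rm shift}$ for translates of $Q$ by $C^2$ paths;
- $\Delta_{\rm diag}$ for the diagonal Gaussian paths in Eqs. (8) and (12) of CCB;
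- $\Delta_K$ for mixtures of $K$ arbitrary Gaussian path laws, and $\Delta_{\rm G}=\Delta_1$.

Setting CCB's covariance network to zero gives the translates, so $\Delta_K\le\Delta_{\rm G}\le\Delta_{\rm diag}\le\Delta_{\rm shift}$.

**Assumption A.** The potentials $V$ and $W$ are $C^4$, with derivatives of orders $0,\dots,4$ bounded by $L$. The kernel $W$ is symmetric and $\|\nabla_x\nabla_yW\|\le w\le L$. The laws $\mu,\mu_1$ are supported in the ball of radius $L$, and $\mu$ has density at most $L$. The source $\mu_0$ is the empirical measure of $n$ independent samples from $\mu$, or $\mu$ itself if $n=\infty$.

The target is otherwise arbitrary and may be an independent empirical measure. Constants $c,C>0$ depend only on $d$ and $L$ unless stated otherwise.

## 3 ANALYSIS OF GAUSSIAN CONDITIONAL PATHS

**Theorem 1 (Upper bounds).** Under Assumption A,

$$\mathbb E\Delta_{\rm G}\le C\Big(\varepsilon^{3/2}+\frac{w^2}{n^2}\Big),\qquad \mathbb E\Delta_{\rm diag}\le\mathbb E\Delta_{\rm shift}\le C\Big(\varepsilon+\frac{w^2}{n^2}\Big).$$

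**Theorem 2 (Matching lower bounds).** For each $d$ there are $L_0,\varepsilon_0,c>0$ with the following property. For $L\ge L_0$, $\varepsilon\le\varepsilon_0$, $w\in[0,1]$ and $n\in\mathbb N\cup\{\infty\}$, the suprema over instances satisfying Assumption A obey

$$\sup\mathbb E\Delta_{\rm G}\ge c\Big(\varepsilon^{3/2}+\frac{w^2}{n^2}\Big),\qquad \sup\mathbb E\Delta_{\rm diag}\ge c\Big(\varepsilon+\frac{w^2}{n^2}\Big)\quad\text{if }d\ge2.$$

The potentials can be chosen $C^\infty$, with each derivative bounded independently of $\varepsilon,w,n$.

This section describes the proof of Theorem 1. Section 4 gives the instances for Theorem 2.

### 3.1 Exact Bridges via Linearization

Let $M^\star$ minimize $J$, with plan $\pi^\star$ and marginals $\rho_t^\star$. Define

$$u_t(x)=-V(x)-\int W(x,x')\rho^\star_t(dx'),\qquad \Psi_z(h)=\int_0^1u_t(X_t)\,dt,\qquad R^z=Z_z^{-1}e^{-\Psi_z/\varepsilon}Q.$$

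Then $M^\star=\pi^\star(dz)R^z(dh)$, and every candidate satisfies

$$J(M)-J(M^\star)=\varepsilon\,\mathrm{KL}(M|M^\star)+\mathcal R(M),\qquad \mathcal R(M)=-\frac12\int_0^1\!\!\iint W\,d(\rho_t-\rho_t^\star)^{\otimes2}dt. \tag{2}$$

The remainder is controlled by the Wasserstein distance $\mathsf W_1$:

$$|\mathcal R(M)|\le\frac w2\sup_t\mathsf W_1(\rho_t,\rho^\star_t)^2. \tag{3}$$

Appendix A.1 gives the derivation. We keep $\pi^\star$ and approximate each $R^z$.

### 3.2 Narrow Bridges Are Nearly Gaussian

We measure the squared width of a bridge, in units of the noise, by

$$\Lambda(z)=1+\varepsilon^{-1}\sup_t\operatorname{Var}_{R^z}(X_t),$$

where $\operatorname{Var}$ is the trace of the covariance. For a path law $G$, let $\mathsf d(G,R^z)$ be the supremum over $t$ of the $\mathsf W_1$ distance between their time-$t$ marginals.

**Proposition 1 (Approximation of one bridge).** For every $z$, each of the following bounds is achieved by some $G$ of the stated type.

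(a) $G$ is Gaussian, $\mathrm{KL}(G|R^z)\le C\sqrt\varepsilon\,\Lambda(z)$ and $\mathsf d(G,R^z)\le C\min(1,\varepsilon^{3/4}\Lambda(z))$.

(b) $G$ is a translate of $Q$, $\mathrm{KL}(G|R^z)\le C\Lambda(z)$ and $\mathsf d(G,R^z)\le C\min(1,\varepsilon^{1/2}\Lambda(z))$.

(c) $G$ is a translate of $Q$, $\mathrm{KL}(G|R^z)\le C\log(e/\varepsilon)$ and $\mathsf d(G,R^z)\le C$.

The proof is in Appendices A.2–A.4. Part (a) says that a bridge far from every Gaussian must have width at least $c\varepsilon^{1/4}$.

### 3.3 Optimal Plans Rarely Use Wide Bridges

For finite $n$, let $\Lambda_i=\int\Lambda(x_i,y)\,\pi^\star(dy|x_i)$ and $A_i=\min(\Lambda_i,n/w)$, with $n/0=\infty$.

**Proposition 2 (Average width).** Under Assumption A, if $n=\infty$, then $\int\Lambda\,d\pi^\star\le C$. If $n<\infty$, then $\mathbb EA_i\le C$ and $\mathbb E[A_iA_j]\le C$ for $i\ne j$.

The proof is in Appendix A.5. A wide bridge makes the optimal value sharply concave in the position of its source, and a Lipschitz semiconcave function has limited total concavity. The product estimate applies this principle to a Hessian determinant, and it controls the square in (3).

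Together, the two propositions explain the exponent. At most a fraction of order $\sqrt\varepsilon$ of the population uses bridges of width $\varepsilon^{1/4}$ or more, and one unit of KL costs $\varepsilon$. Appendix A.6 completes the proof of Theorem 1.

**Corollary 1 (Recovery of the path law).** Suppose also that $\iint W\,d\sigma\,d\sigma\le0$ for every signed measure $\sigma$ of total mass zero. Any Gaussian candidate $M$ within $\varepsilon^{3/2}$ of the Gaussian infimum satisfies

$$\mathbb E\,\mathrm{KL}(M|M^\star)\le C\Big(\sqrt\varepsilon+\frac{w^2}{\varepsilon n^2}\Big).$$

This follows from (2) and Theorem 1, because $\mathcal R\ge0$.

## 4 EVALUATION ON HARD INSTANCES

### 4.1 Curved Families of Minimizers Defeat Gaussians and Their Mixtures

**Proposition 3 (The exponent 3/2).** Let $d=1$, $W=0$, $\mu=\mathrm{Unif}[0,1]$ and $\mu_1=\delta_0$. Fix $K\ge1$ and let $n$ be arbitrary.

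(a) For $\varepsilon\le\varepsilon_K$ there is a smooth $V_\varepsilon$, with each derivative bounded independently of $\varepsilon$ and $K$, such that $\mathbb E\Delta_K\ge c\,\varepsilon^{3/2}/K^2$. The same bound holds for some $\mu_0=\mu_1$ with density at most one and support in a fixed interval.

(b) There is one smooth $V$ with bounded derivatives such that $\mathbb E\Delta_K=\varepsilon^{3/2+o(1)}$ as $\varepsilon\to0$.

The construction, in Appendix A.7, is an anharmonic well in which a continuum of trajectories leaves the origin and returns at time one. These trajectories form a curved arc in path space. Nearby bridges spread along the arc over a length larger than $\varepsilon^{1/4}$ while staying within $O(\sqrt\varepsilon)$ of it. A Gaussian cannot do both.

### 4.2 Diagonal Covariances Do Not Improve the Worst-Case Order

**Proposition 4 (Diagonal paths).** For $d\ge2$ there is one smooth instance satisfying Assumption A, with $W=0$, such that $\Delta_{\rm diag}\ge c\varepsilon$ for all $n$ and all small $\varepsilon$.

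The proof is in Appendix A.8. It applies to every family of paths with independent coordinates.

### 4.3 Repulsion Leaves a Gap at Vanishing Noise

**Proposition 5 (Interaction term).** Let $d=1$, $n<\infty$ and $w\in(0,1]$. There is a smooth instance satisfying Assumption A with an absolute $L$ and $\mu_1=\delta_0$ such that $\mathbb E\Delta_{\rm G}\ge cw^2/n^2$ whenever $\varepsilon\le\min(\varepsilon_0,(w/n)^{4/3})$.

The proof is in Appendix A.9. With probability of order $w$, repulsion makes it optimal for one source atom to divide its mass between two routes. A Gaussian path must choose one.

**Proof of Theorem 2.** Extend the one-dimensional instances with target $\delta_0$ by letting the potentials ignore the additional coordinates and taking $\mu$ uniform on $[0,1]$ in each of them. Projection onto the first coordinate preserves Gaussianity and does not increase KL, while appending Brownian bridges preserves KL. Hence $\Delta_{\rm G}$ is unchanged. Propositions 3(a) and 4 give the noise terms. Proposition 5 gives $w^2/n^2$ whenever this term exceeds $\varepsilon^{3/2}$. □

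## 5 CONCLUSION AND LIMITATIONS

Under Assumption A, Gaussian conditional paths remain accurate for nonconvex potentials and interactions of either sign. In dimension at least two, replacing CCB's diagonal family by all Gaussian path laws improves the worst-case noise term from $\nu$ to $\nu^{3/2}$. No choice of network, plan optimizer or fixed number of mixture components improves that exponent further.

The results concern objective (1). Exact Markovian regression can lower the action, so the lower bounds need not hold for the regressed drift. The upper bounds describe the best element of each family and do not show that alternating optimization finds it. We also do not claim that CCB's particular drift formula attains $\nu^{3/2}$ when given full covariances. Finally, we do not optimize the dependence on $d$ and $L$ or treat unbounded potentials.

## A DERIVATIONS AND TECHNICAL DETAILS

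### A.1 Derivation of (2) and (3)

Sublevel sets of relative entropy are weakly compact, and the other terms of (1) are bounded and weakly continuous. Hence a minimizer $M^\star$ exists. Put

$$J^u(M)=\varepsilon\,\mathrm{KL}(M|\mu_0\otimes\mu_1\otimes Q)+\int\big[\tfrac12|y-x|^2+\Psi_z(h)\big]dM.$$

Expanding the quadratic term gives

$$J(M)-J(M^\star)=J^u(M)-J^u(M^\star)+\mathcal R(M). \tag{4}$$

Along $(1-s)M^\star+sM$, the remainder is $O(s^2)$ and $J^u$ is convex. Thus $M^\star$ minimizes $J^u$. By the chain rule, its conditional laws are $R^z$, and $\pi^\star$ solves entropic transport for the continuous cost $c(z)=\frac12|y-x|^2-\varepsilon\log Z_z$.

For a bounded cost there are bounded $\varphi,\psi$ such that (Nutz, 2022)

$$d\pi^\star=e^{(\psi(y)-\varphi(x)-c(x,y))/\varepsilon}\,d\mu_0\,d\mu_1. \tag{5}$$

Consequently $J^u(M)-J^u(M^\star)=\varepsilon\mathrm{KL}(M|M^\star)$, which proves (2). The function $x\mapsto\int W(x,\cdot)\,d(\rho_t-\rho_t^\star)$ is Lipschitz with constant $w\mathsf W_1(\rho_t,\rho_t^\star)$, which proves (3). □

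### A.2 Structure of a Single Bridge

Fix $z$ and omit it from the notation. Define the initial momentum

$$p=-\nabla_x\big[\tfrac12|y-x|^2+\Psi_z(h)\big]=y-x-\int_0^1(1-t)\nabla u_t(X_t)\,dt.$$

**Lemma 1 (Momentum controls width).** We have $\varepsilon\Lambda\le C(\varepsilon+\operatorname{Var}_Rp)\le C$. Moreover, $\mathbb E_R|h_t|^2\le C$, and $t\mapsto\mathbb E_Rh_t$ is $C^2$.

*Proof.* Let $g(t,s)=t(1-s)-(t-s)_+$ be the covariance of the standard bridge, and set $\zeta_t=h_t+\int_0^1g(t,s)\nabla u_s(X_s)ds$. Gaussian integration by parts gives

$$\mathbb E_R[\zeta_t^jF]=\varepsilon\,\mathbb E_R\,DF[g(t,\cdot)e_j].$$

Taking $F=1$ and $F=\zeta^j_t$ gives $\mathbb E\zeta_t=0$ and $\mathbb E|\zeta_t|^2\le C\varepsilon$. These imply the last two claims.

The definitions also give

$$X_t=x+tp+\int_0^t(t-s)\nabla u_s(X_s)\,ds+\zeta_t.$$

Subtract an independent copy and apply Gronwall's inequality in $L^2$. This gives $\operatorname{Var}X_t\le C(\operatorname{Var}p+\varepsilon)$. Finally, $p-(y-x)$ is bounded. □

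Let $\mathcal H=H_0^1([0,1];\mathbb R^d)$ with $\|h\|^2=\int|\dot h|^2$, and let $S(h)=\frac12\|h\|^2+\Psi(h)$. Fix an integer $k\ge0$ such that

$$\nabla^2u_t\succeq-\tfrac12\pi^2(k+1)^2I. \tag{6}$$

A choice depending only on $L$ is always possible. Let $\mathcal H_k\cong\mathbb R^N$, $N=kd$, be spanned by the first $k$ sine modes in each coordinate. For $a\in\mathcal H_k$, the action $S$ is $\frac12$-strongly convex on $a+\mathcal H_k^\perp$. Denote its minimizer there by $\omega_a$, and set

$$s(a)=S(\omega_a),\qquad b_a(\xi)=\varepsilon^{-1}\big[\Psi(\omega_a+\sqrt\varepsilon\xi)-\Psi(\omega_a)-\sqrt\varepsilon D\Psi(\omega_a)\xi\big].$$

Let $Q^\perp$ be the law of a standard bridge with these $N$ modes removed.

**Lemma 2 (Reduction to finitely many modes).**

(i) The derivatives of $a\mapsto\omega_a$ of orders $1,2,3$ and those of $s$ of orders $2,3,4$ are bounded. Also $|s(a)-|a|^2/2|\le C$.

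(ii) $R$ is the law of $\omega_a+\sqrt\varepsilon\xi$, where $(a,\xi)$ has law
$$Z^{-1}(2\pi\varepsilon)^{-N/2}e^{-s(a)/\varepsilon-b_a(\xi)}\,da\,Q^\perp(d\xi).$$

(iii) The integral $D(a)=\int e^{-b_a}dQ^\perp$ lies in $[c,C]$, and each moment of $\|\xi\|_\infty$ given $a$ is uniformly bounded. For any $a_0$, the form $b^\circ(\xi)=\frac12D^2\Psi(\omega_{a_0})[\xi,\xi]$ has the same properties, and

$$|b_a-b^\circ|\le C(|a-a_0|+\sqrt\varepsilon\|\xi\|_\infty)\|\xi\|_\infty^2,\qquad \int|e^{-b_a}-e^{-b^\circ}|\,dQ^\perp\le C(|a-a_0|+\sqrt\varepsilon). \tag{7}$$

*Proof.* The functional $\Psi$ has four bounded derivatives in the supremum norm, and hence on $\mathcal H$. The Euler–Lagrange equation is

$$\langle\omega_a,v\rangle+D\Psi(\omega_a)v=0\qquad(v\in\mathcal H_k^\perp),$$

and its linearization on $\mathcal H_k^\perp$ is bounded below by $\frac12$. The implicit function theorem gives the bounds on $\omega_a$. The derivative bounds on $s$ follow because $\nabla s(a)-a$ is the projection of $\nabla\Psi(\omega_a)$ onto $\mathcal H_k$. Boundedness of $\Psi$ gives the last claim of (i).

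For (ii), shift the high modes by $\omega_a-a$ using the Cameron–Martin formula. The terms linear in $\xi$ cancel by the Euler–Lagrange equation.

For (iii), both $b_a$ and $b^\circ$ lie between $-\frac14\pi^2(k+1)^2\|\xi\|_{L^2}^2$ and $C\|\xi\|_{L^2}^2$. The covariance of $Q^\perp$ on $L^2$ is trace class with top eigenvalue $\pi^{-2}(k+1)^{-2}$. Thus $e^{-b_a}$ and $e^{-b^\circ}$ have a common majorant in $L^{3/2}(Q^\perp)$. Taylor's formula, Jensen's and Hölder's inequalities, and the Gaussian moments of $\|\xi\|_\infty$ give all the claims. □

### A.3 A Finite-Dimensional Inequality

**Lemma 3 (Variance controls non-Gaussianity).** Let $\varrho=e^{-f}$ be a probability density on $\mathbb R^N$. Suppose that $f\in C^4$ is bounded below, $\|D^4f\|\le1$, and $\int|x|^2d\varrho\le\sigma^2$. There is a Gaussian $G=\mathcal N(x_0,\Sigma)$ with

$$\mathrm{KL}(G|\varrho)\le C_N\sigma^2,\qquad |x_0|\le C_N\sigma,\qquad\operatorname{tr}\Sigma\le C_N\min(1,\sigma^2).$$

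*Proof.* Let $x_0$ be a global minimizer of $F(x)=f(x)+|x|^2$. Write $H=\nabla^2F(x_0)$, $H(h)=h^\top Hh$, and $E(h)=F(x_0+h)-F(x_0)\ge0$.

**Local shape.** If $T$ is the cubic Taylor term of $E$, then

$$0\le t^2H(h)/2+t^3T(h)+t^4|h|^4/24\qquad\text{for all real }t.$$

The discriminant gives $T(h)^2\le H(h)|h|^4/12$. Therefore

$$|E(h)-\tfrac12H(h)|\le\tfrac13\big(H(h)^{1/2}|h|^2+|h|^4\big),\qquad \tfrac14H(h)-|h|^4\le E(h)\le H(h)+|h|^4. \tag{8}$$

Let $m(r)=\int_{|h|\le r}e^{-E}dh$ and $v(r)=\det(H+r^{-2}I)^{-1/2}$. Then

$$m(r)\ge c\,v(r)\quad(r\le1),\qquad m(r)\le C(1+r)^{2N}v(r)\quad(r>0). \tag{9}$$

For the first bound, integrate over the ellipsoid $H(h)+|h|^2/r^2\le1$, where $E\le2$. For the second, note that on $|h|\le r$,

$$E\ge\frac{E}{1+r^4}\ge\frac{H(h)+|h|^2/r^2}{4(1+r^4)}-2.$$

We also have $v(r)\le(r/r')^Nv(r')$ for $r'\le r$.

**Location of the minimizer.** Suppose $\ell=|x_0|\ge6\sigma$, and put $r=\min(1,\ell/2)$. Chebyshev's inequality gives

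$$\tfrac34\le\varrho(B(0,2\sigma))\le e^{4\sigma^2-F(x_0)}m(2\ell),\qquad \frac{4\sigma^2}{\ell^2}\ge\varrho(B(x_0,r))\ge e^{\ell^2/4-F(x_0)}m(r).$$

By (9), $m(2\ell)\le C(1+\ell)^{3N}m(r)$. Hence

$$\sigma^2/\ell^2\ge c\,e^{\ell^2/4-\ell^2/9}(1+\ell)^{-3N}\ge c.$$

Thus $|x_0|\le C\sigma$ in all cases.

**Variance bounded away from zero.** We now have $\frac34\le e^{4\sigma^2-F(x_0)}m(C\sigma)$, so $F(x_0)\le\log v(1)+C(1+\sigma^2)$. Take $\Sigma=(H+I)^{-1}$. Using $f\le F$ and (8),

$$\mathrm{KL}(G|\varrho)\le-\log v(1)+F(x_0)+C\le C(1+\sigma^2).$$

This proves the lemma for $\sigma\ge\sigma_0$, where $\sigma_0=\sigma_0(N)$ is any fixed positive constant.

**Small variance.** The same inequality gives $e^{-F(x_0)}\ge c/v(1)$. Integrating over the ellipsoid $H(h)+|h|^2\le1$ yields

$$C\sigma^2\ge\int|x-x_0|^2d\varrho\ge c\operatorname{tr}(H+I)^{-1}.$$

If $\sigma\le\sigma_0$ and $\sigma_0$ is small, it follows that $H\succeq I$ and $\operatorname{tr}H^{-1}\le C\sigma^2$. Take $\Sigma=H^{-1}$ and $Z_H=\int e^{-H(h)/2}dh$. By (8),

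$$m(1)\le Z_H+C\int\big(H(h)^{1/2}|h|^2+|h|^4\big)e^{-H(h)/4}dh\le Z_H(1+C\sigma^2).$$

On the other hand,

$$e^{-F(x_0)}m(1)=\int_{B(x_0,1)}e^{-|x|^2}d\varrho\ge1-C\sigma^2.$$

Combining these estimates with (8), for $h\sim\mathcal N(0,\Sigma)$,

$$\mathrm{KL}(G|\varrho)\le F(x_0)-\log Z_H+\mathbb E[E(h)-\tfrac12H(h)]\le C\sigma^2.\qquad□$$

### A.4 Proof of Proposition 1

Put $\sigma^2=\varepsilon\Lambda$, so that $\varepsilon\le\sigma^2\le C$ by Lemma 1.

**Part (a).** The sine coefficients are bounded functionals on $L^2$, so $\operatorname{Var}_Ra\le C\sigma^2$. By Lemma 2(iii), the probability density $\varrho\propto e^{-s/\varepsilon}$ is comparable to the density of $a$ under $R$. Hence it also has variance at most $C\sigma^2$.

Center $\varrho$ and rescale by $c\varepsilon^{1/4}$, so that Lemma 3 applies. We obtain $G_0=\mathcal N(a_0,\Sigma)$ with

$$\mathrm{KL}(G_0|\varrho)\le C\sigma^2/\sqrt\varepsilon,\qquad\int|a-a_0|^2d\varrho\le C\sigma^2,\qquad r^2:=\operatorname{tr}\Sigma\le C\min(\sigma^2,\sqrt\varepsilon).$$

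Let $D^\circ=\int e^{-b^\circ}dQ^\perp$. Draw $a\sim G_0$ and, independently, the centered Gaussian $\xi^\circ\sim e^{-b^\circ}Q^\perp/D^\circ$. Let $G$ be the Gaussian law of

$$\omega_{a_0}+D\omega_{a_0}(a-a_0)+\sqrt\varepsilon\,\xi^\circ.$$

This path equals $\omega_a+\sqrt\varepsilon(\xi^\circ+\eta_a)$, where $\eta_a\in\mathcal H_k^\perp$ and $\|\eta_a\|\le C|a-a_0|^2/\sqrt\varepsilon$. Lemma 2(ii), the chain rule and the Cameron–Martin formula give

$$\mathrm{KL}(G|R)=\mathrm{KL}(G_0|\varrho)+\tfrac12\mathbb E\|\eta_a\|^2+\mathbb E\big[b_a(\xi^\circ+\eta_a)-b^\circ(\xi^\circ)\big]+\log\frac{\int D\,d\varrho}{D^\circ}.$$

Since $Db_a(0)=0$ and $D^2b_a$ is bounded,

$$|b_a(\xi+\eta)-b_a(\xi)|\le C\|\eta\|(\|\xi\|_\infty+\|\eta\|).$$

Together with (7), this bounds the last three terms by $C(r^4/\varepsilon+r^2/\sqrt\varepsilon+\sigma)$. This is at most $C\sigma^2/\sqrt\varepsilon=C\sqrt\varepsilon\Lambda$.

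Under both $G$ and $R$, we have $\mathbb E|h_t-\omega_{a_0}(t)|^2\le C\sigma^2$. Let $\phi$ be 1-Lipschitz and vanish at $\omega_{a_0}(t)$. Cauchy–Schwarz and the bound $\int(\sqrt{dG}-\sqrt{dR})^2\le\min(2,\mathrm{KL}(G|R))$ give

$$|\mathbb E_G\phi(h_t)-\mathbb E_R\phi(h_t)|\le C\sigma\min(1,\mathrm{KL}(G|R))^{1/2}\le C\min(1,\varepsilon^{3/4}\Lambda).$$

**Part (b).** If $G$ is the translate of $Q$ by $m$, Taylor's formula gives

$$\varepsilon\mathrm{KL}(G|R)\le S(m)+C\varepsilon+\varepsilon\log Z. \tag{10}$$

Take $m=\mathbb E_Rh$. Testing the variational formula for KL on linear functionals gives $\varepsilon\mathrm{KL}(R|Q)\ge\frac12\|m\|^2$. Therefore

$$-\varepsilon\log Z=\varepsilon\mathrm{KL}(R|Q)+\mathbb E_R\Psi\ge S(m)-C\sigma^2,$$

which proves the KL bound. The two laws have the same mean, so $\mathsf d(G,R)\le C\sigma\le C\min(1,\sqrt\varepsilon\Lambda)$.

**Part (c).** Since $(s-\min s)/\varepsilon\ge|a|^2/2-C$, Lemma 2 gives

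$$\varepsilon\log Z\le-\min S+C\varepsilon\log(e/\varepsilon). \tag{11}$$

Apply (10) with $m$ a minimizer of $S$. This path is $C^2$ and bounded, so Lemma 1 gives $\mathsf d(G,R)\le C$. □

The only choices in these constructions are minimizers of continuous coercive functions depending measurably on $z$. They can therefore be made measurably.

### A.5 Proof of Proposition 2

**Population source.** Extend the potential in (5) to all $x$ by

$$\varphi(x)=\varepsilon\log\iint e^{(\psi(y)-|y-x|^2/2-\Psi_{x,y}(h))/\varepsilon}\,Q(dh)\,\mu_1(dy).$$

Differentiation gives $\nabla\varphi=\mathbb E[p|x]$ and

$$\operatorname{div}\nabla\varphi=\varepsilon^{-1}\operatorname{Var}(p|x)+\mathbb E[\operatorname{div}_xp\,|x].$$

The last term is bounded, and $\nabla\varphi$ is bounded on $B(0,L)$. Lemma 1, the law of total variance and the divergence theorem now give

$$\int\Lambda\,d\pi^\star\le C+CL\int_{B(0,L)}(\operatorname{div}\nabla\varphi+C)\,dx\le C.$$

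**Semiconcavity in the sample.** Label the atoms, and let $M_i$ be the law of $(y,h)$ for atom $i$. The constraints on $(M_i)$ and the entropy term do not involve $\mathbf x=(x_1,\dots,x_n)$. For fixed $(M_i)$, the first and second partial derivatives of $nJ$ in $\mathbf x$ are bounded on $[-L-1,L+1]^{nd}$.

Thus $\Phi(\mathbf x)=n\min J$ is semiconcave. As a function of any two coordinates, it is $C$-Lipschitz and $C$-semiconcave. By Alexandrov's theorem, it is almost surely twice differentiable at the sample. Fix such a sample and any minimizer.

**A joint perturbation.** For each $i$, choose the coordinate $l(i)$ maximizing $\tau_i=\mathbb E_{M_i^\star}f_i^2$, where

$$f_i=p^{l(i)}-\mathbb E_{M_i^\star}[p^{l(i)}|y].$$

Lemma 1 gives $\varepsilon\Lambda_i\le C(\varepsilon+\tau_i)$. If $\tau_i<\varepsilon$, then $A_i\le C$, and we set $\alpha_i=0$. Otherwise $\varepsilon\Lambda_i\le C\tau_i$, and we set $\alpha_i=c_1A_i$ for a small constant $c_1$.

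For one or two indices $i$, move $x_i$ by $v_ie_{l(i)}$. If $\alpha_i>0$, also multiply $M_i^\star$ by $1+\alpha_iv_if_i/\tau_i$. This is admissible for small $v$, because $f_i$ is bounded and has mean zero given $y$. Identity (4) still holds with $u$ frozen at the original minimizer.

In the Taylor expansion of $nJ^u$, the coefficient of $v_i^2$ is

$$\frac{\varepsilon\alpha_i^2}{2\tau_i}-\alpha_i+O(1)\le(Cc_1-1)\alpha_i+C.$$

The first term comes from the entropy, and the second from $\mathbb E[f_ip^{l(i)}]=\tau_i$. There are no mixed terms.

For 1-Lipschitz $\phi$, conditional Cauchy–Schwarz gives

$$|\mathbb E f_i\phi(X_t)|\le(\tau_i\varepsilon\Lambda_i)^{1/2}\le C\tau_i\qquad\text{when }\alpha_i>0.$$

Thus $\rho_t$ moves by at most $\frac Cn\sum(1+\alpha_i)|v_i|$ in $\mathsf W_1$. By (3) and $A_i\le n/w$,

$$n|\mathcal R|\le C\sum(1+c_1\alpha_i)v_i^2.$$

For small $c_1$ we conclude that

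$$\Phi(\mathbf x+v)\le\Phi(\mathbf x)+(\text{linear in }v)+\sum(C-cA_i)v_i^2+o(|v|^2).$$

Hence the block $B$ of $CI-\nabla^2\Phi$ in the two chosen coordinates satisfies $B\succeq c\operatorname{diag}(A_i,A_j)$. In particular, $A_i\le CB_{11}$ and $A_iA_j\le C\det B$. The first bound needs only one perturbed atom.

**Integration.** For a convex function on an open convex set, the integral of the determinant of its Alexandrov Hessian is at most the volume of its subgradient image (McCann, 1997). Apply this to the convex Lipschitz function $C|v|^2/2-\Phi$ on each one- or two-dimensional coordinate slice.

Given the other atoms, $(x_i,x_j)$ has density at most $L^2$ on a bounded set. Fubini's theorem therefore bounds the expectation of every diagonal entry and every such determinant by $C$. Summing over the possible coordinate choices proves the proposition. These majorants are measurable and do not depend on the chosen minimizer. □

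### A.6 Proof of Theorem 1

Put $\theta=\varepsilon^{3/4}$ for Gaussian paths and $\theta=\varepsilon^{1/2}$ for translates. Keep the plan $\pi^\star$. If $n=\infty$, Proposition 1(a) or (b), together with (2), (3) and Proposition 2, bounds the gap by

$$C\theta^2\int\Lambda\,d\pi^\star+Cw\Big(\theta\int\Lambda\,d\pi^\star\Big)^2\le C\theta^2.$$

For finite $n$, use Proposition 1(a) or (b) at atoms with $\Lambda_i\le n/w$, and Proposition 1(c) at the others. Let $\kappa_i$ and $d_i$ be the averages of $\varepsilon\mathrm{KL}(G^z|R^z)$ and $\mathsf d(G^z,R^z)$ under $\pi^\star(dy|x_i)$. Set $\beta=\theta+w/n$.

At atoms of the second kind, $wA_i/n=1$, and we always have $\varepsilon\log(e/\varepsilon)\le C\theta$. Thus in both cases

$$\kappa_i\le C\theta\beta A_i,\qquad d_i\le C\min(1,\beta A_i).$$

The gap is at most $\frac1n\sum\kappa_i+\frac w2(\frac1n\sum d_i)^2$. Use $d_i^2\le C\beta A_i$ for the diagonal terms and Proposition 2 for all expectations. The expected gap is at most

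$$C\big(\theta\beta+w\beta/n+w\beta^2\big)\le C\beta^2.\qquad□$$

### A.7 Proof of Proposition 3

Let $\iota_K(z)$ be the infimum of $\mathrm{KL}(G|R^z)$ over mixtures $G$ of $K$ Gaussians. When $W=0$ and $\mu_1=\delta_0$, the plan is forced, so (2) gives

$$\mathbb E\Delta_K=\varepsilon\int\iota_K(x,0)\,\mu(dx). \tag{12}$$

**A well with a continuum of minimizers.** We recover a potential from its period by Abel inversion (Landau & Lifshitz, 1976, §12). Let $\tau$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\theta>0$, put

$$T(E)=1-\theta+\theta\tau(E),\qquad x(v)=\frac1{\pi\sqrt2}\int_0^v\frac{T(E)}{\sqrt{v-E}}\,dE.$$

Let $V^\flat$ be the even extension of the inverse of $x(\cdot)$. It is smooth and equals $\pi^2x^2/(2(1-\theta)^2)$ near zero. As $\theta\to0$, it converges locally in $C^2$ to $\pi^2x^2/2$. Fix $\theta$ so that $V^\flat(1)\ge2$ and $(V^\flat)''\le3\pi^2/2$ on $[0,3]$.

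For $E=V^\flat(m)$, the identity $\int_0^1(s(1-s))^{-1/2}ds=\pi$ gives

$$2\int_0^m\sqrt{2(E-V^\flat(x))}\,dx=\int_0^ET,\qquad 2\int_0^m\frac{dx}{\sqrt{2(E-V^\flat(x))}}=T(E). \tag{13}$$

Choose a smooth concave nondecreasing function $\vartheta$ that is the identity up to $V^\flat(2)$, has slope less than one afterwards, and is constant beyond $V^\flat(3)$. Set $V=\vartheta\circ V^\flat$. Then $V''\le3\pi^2/2$ and $V\le V^\flat$, with $V<V^\flat$ exactly when $|x|>2$.

Consider $S(h)=\int(\frac12\dot h^2-V(h))dt$ with zero endpoints. If $\max|h|=m$ and $E=V^\flat(m)$, then

$$S(h)\ge\int|\dot h|\sqrt{2(E-V^\flat(h))}\,dt-E\ge\int_0^E(T-1)\ge\int_0^2(T-1).$$

For $m\in[1,2]$, let $\gamma_m$ solve $\ddot\gamma=-V'(\gamma)$ with $\gamma(0)=0$ and $\dot\gamma(0)=\sqrt{2V(m)}$. By (13), it rises to height $m$, returns at time one, and attains equality throughout. Thus every $\gamma_m$ is a global minimizer.

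No minimizer leaves $[-2,2]$, since the first inequality would then be strict. If $h$ is a minimizer, so is $|h|$, which must therefore be $C^2$. An interior zero of $h$ would have zero velocity and force $h\equiv0$. Hence a minimizer with maximum $m\in[1,2]$ equals $\gamma_m$.

**The family is curved.** Apply Lemma 2 with $k=1$, and subtract a constant so that $\min s=0$. Here $s$ and $\omega_a$ are smooth. The first sine coefficient $a(m)$ of $\gamma_m$ is continuous and injective, since $\gamma_m=\omega_{a(m)}$. Its range is an interval $I$ with endpoint $a_\star=a(2)$.

On $I$, differentiate $\ddot\omega_a+V'(\omega_a)=0$ twice in $a$. If $\partial_a^2\omega_a$ vanished at $a_\star$, we would obtain $V'''(\gamma_2)(\partial_a\omega_a)^2=0$ there. The function $\partial_a\omega_a$ is a nonzero solution of a linear second-order ODE, so its zeros are isolated. Then $V$ would be quadratic on $[0,2]$ with return time $1-\theta$, a contradiction.

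There are therefore a time $t_0$ and a bounded open interval $U\ni a_\star$ such that $q(a)=\omega_a(t_0)$ satisfies $|q''|\ge c$ on $U$.

**Perturbed bridges.** Let $\varepsilon^{3/4}\le\delta\le\sqrt\varepsilon$. Consider endpoints $|x|,|y|\le\delta$ and the potential $V+\delta V_1$, where $V_1$ is fixed, smooth and constant outside a compact set. Condition (6) still holds with $k=1$ for small $\varepsilon$. The action is $S+\delta r+O(\delta^2)$ uniformly, where

$$r(h)=-\int_0^1\Big[V_1(h_t)+\frac{(1-t)x+ty}{\delta}V'(h_t)\Big]dt.$$

Strong convexity shows that the minimizer over the high modes moves by $O(\delta)$, and that the reduced action is $f(a)+O(\delta^2)$ with

$$f(a)=s(a)+\delta r(\omega_a).$$

Since $\delta^2\le\varepsilon$, Lemma 2 shows that the density of $a$ under $R^z$ is comparable to the normalization of $e^{-f/\varepsilon}$. It also gives

$$\mathbb E_{R^z}|h_{t_0}-q(a)|\le C\sqrt\varepsilon. \tag{14}$$

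**A criterion for non-Gaussianity.** We claim that $\iota_K(z)\ge\frac12$ for small $\varepsilon$ if both of the following hold, where $c_0$ is a sufficiently small constant:

(C1) $f\ge\min f+c\delta$ outside $U$.

(C2) $f''\le c_0\sqrt\varepsilon/K^2$ on an interval of length at least $c$ that contains a global minimizer of $f$.

By (C2), the density of $a$ is at most $C\sqrt{c_0}\,\varepsilon^{-1/4}/K$. By (C1) and the quadratic growth of $s$, we have $R^z(a\in U)\to1$. By (14), for large $C_1$ the tube

$$\mathcal T=\{a\in U,\ |h_{t_0}-q(a)|\le C_1\sqrt\varepsilon\}$$

has $R^z$-probability at least $0.8$.

Under a Gaussian law, $h_{t_0}=\beta a+B$ with $B$ independent of $a$. Since $|q''|\ge c$, the set $\{a\in U:|q(a)-\beta a-B|\le C_1\sqrt\varepsilon\}$ has length at most $C\varepsilon^{1/4}$. For large $C_2$, any Gaussian under which $a$ has standard deviation at least $C_2\varepsilon^{1/4}$ therefore gives $\mathcal T$ mass at most $0.1$.

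Every other Gaussian places $a$ in an interval of length $4C_2\varepsilon^{1/4}$ with probability at least $0.9$. Given a mixture, remove these intervals, at most $K$ of them, from the tube. The remaining set has mixture mass at most $0.1$, and $R^z$-mass at least $0.6$ when $c_0$ is small. Pinsker's inequality proves the claim.

**Part (a).** Choose $1<m_1<m_2<m_3<m_4<2$ with $U'=a((m_1,m_4))\subset U$. Let $V_1\le1$ vanish on $(-\infty,m_1]$, be positive on $(m_1,m_2]$, and equal a large negative constant on $[m_3,\infty)$. Minimizers of $S$ have bounded speed. We can therefore choose that constant so that $\int V_1(h)\le0$ for every minimizer whose maximum lies outside $(m_1,m_4)$. In contrast, $\int V_1(\gamma_{m_2})>0$.

Take $|x|,|y|\le\kappa\delta$ with $\kappa$ small. Then $r(\omega_a)\ge r(\gamma_{m_2})+c$ on a fixed neighborhood of the compact set $\{s=0\}\setminus U'$. At all other points outside $U'$, we have $s\ge c$. This proves (C1) and places the global minimizers of $f$ in $U'$.

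On $U'$ we have $s=0$, so $f''\le C\delta$. Choosing $\delta=c\sqrt\varepsilon/K^2$ proves (C2). With $V_\varepsilon=V+\delta V_1$, equation (12) gives $\mathbb E\Delta_K\ge\varepsilon\kappa\delta/2$.

For two densities, let $\mu_0=\mu_1$ be uniform on $A\cup B$, where $A=[0,\kappa\delta]$ and $B=[\ell,\ell+1-\kappa\delta]$. The cost in (5) differs from $|x-y|^2/2$ by at most $\|V_\varepsilon\|_\infty$. For large fixed $\ell$, exchanging the targets of two pairs in (5) gives

$$\pi^\star(A\times B)\,\pi^\star(B\times A)\le e^{-1/\varepsilon}.$$

The two factors are equal, so $\pi^\star(A\times A)\ge\kappa\delta/2$ for small $\varepsilon$. By (2) and the Gibbs variational formula,

$$\Delta_K\ge\varepsilon\inf_\pi\Big[\mathrm{KL}(\pi|\pi^\star)+\int\iota_K\,d\pi\Big]\ge-\varepsilon\log\int e^{-\iota_K}d\pi^\star\ge c\varepsilon\delta.$$

**Part (b).** Fix $\lambda\in(0,\frac14)$. Take $V_1=0$, $y=0$ and $x=\delta\in[\frac12\varepsilon^{1/2+\lambda},\varepsilon^{1/2+\lambda}]$. On minimizers of $S$, the ODE gives $r(h)=-\dot h(0)$. By energy conservation, this is uniquely minimized at $\gamma_2$. Compactness gives (C1) as before. It also shows that any global minimizer $a_\delta$ of $f$ tends to $a_\star$, and comparison with $a_\star$ gives $s(a_\delta)\le C\delta$.

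A critical point of $s$ near $a_\star$ corresponds to a solution of the boundary-value problem that is $C^1$-close to $\gamma_2$. It is therefore a single positive arch of height $m$ near $2$. If $m>2$, then $V(m)-V(x)<V^\flat(m)-V^\flat(x)$ for $0\le x<m$, so its return time exceeds one by (13). Thus all critical points near $a_\star$ lie in $I$, and $s$ is monotone on the outer side of $a_\star$ nearby.

It follows that $0\le s\le C\delta$ on the smallest interval containing $I$ and $a_\delta$. On this interval, the interpolation inequality

$$\|s''\|_\infty\le C_j\big(\|s\|_\infty+\|s\|_\infty^{1-2/j}\|s^{(j)}\|_\infty^{2/j}\big)$$

with $j\ge2/\lambda$ gives $f''\le C_\lambda\delta^{1-\lambda}=o(\sqrt\varepsilon)$. This is (C2). By (12), $\mathbb E\Delta_K\ge\frac14\varepsilon^{3/2+\lambda}$ for small $\varepsilon$. Theorem 1 with $w=0$ gives the upper bound. □

### A.8 Proof of Proposition 4

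Take $\mu=\mathrm{Unif}[0,1]^d$ and $\mu_1=\delta_0$. Let $V=\kappa V_2(x^1,x^2)$, where $V_2\in C_c^\infty(\mathbb R^2)$ equals $x^1x^2$ on $[-2,2]^2$. For small fixed $\kappa>0$, condition (6) holds with $k=0$, and the first two coordinates of every least-action path stay in $(-2,2)^2$.

By (7), uniformly in $x$, the law of $\xi$ converges in total variation to the standard bridge reweighted by $\exp(\kappa\int\xi_t^1\xi_t^2dt)$. Under this limit, the first sine coefficients of $\xi^1$ and $\xi^2$ are jointly Gaussian with correlation $\kappa/\pi^2$. Their signs are therefore dependent, and the limit has positive total variation distance from the set of laws with independent coordinates.

CCB's diagonal paths have independent coordinates. Pinsker's inequality gives $\mathrm{KL}(G|R^z)\ge c$ for all of them, and (2) concludes the proof. □

### A.9 Proof of Proposition 5

**The instance.** Take $V(x)=-2\pi^2\cos x$. With zero endpoints, the zero path is unstable. By the sign argument in Appendix A.7, a minimizer of $S$ is a single half-oscillation of the pendulum. The period increases strictly with the amplitude, so there are exactly two minimizers $\pm\gamma$, with $\gamma>0$ on $(0,1)$. Put

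$$p_0=\dot\gamma(0)=\int_0^1(1-t)V'(\gamma_t)\,dt.$$

Choose $0\le\chi\in C_c^\infty((-\infty,0))$ with $\int\chi(-\gamma_t)^2dt=1$. Set $\alpha=c_1w/n$ and $W(x,x')=-2c_1w\chi(x)\chi(x')$, with $c_1$ a small constant. Up to a constant independent of the paths,

$$nJ=\sum_i\Big[\varepsilon\mathrm{KL}(P^i|Q)-\mathbb E\int V(X^i_t)dt\Big]+\alpha\int\Big(\sum_i\mathbb E\chi(X_t^i)\Big)^2dt. \tag{15}$$

Let $\mu$ have density one on the window $\{-\beta\alpha/(2p_0):\frac34\le\beta\le\frac54\}$, with its remaining mass uniform on $[1,2]$. With probability at least $cw$, exactly one sample lies in the window. We work on this event. Below, $R^x$ denotes the bridge from $x$ to $0$ for $u=-V$.

**The atom in the window.** Let $j(P)$ be the right side of (15) with only this atom retained. Uniformly in $P$, Taylor's formula gives

$$j(P)=\varepsilon\mathrm{KL}(P|Q)-\mathbb E_P\int V(h_t)dt+\alpha B(P)+O(\alpha^2),$$

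$$B(P)=\frac\beta{2p_0}\mathbb E_P\int(1-t)V'(h_t)dt+\int(\mathbb E_P\chi(h_t))^2dt.$$

The functional $B$ is bounded and weakly continuous, with

$$B(\delta_\gamma)=\tfrac\beta2\ge\tfrac38,\qquad B(\delta_{-\gamma})=1-\tfrac\beta2\ge\tfrac38,\qquad B(\tfrac12\delta_\gamma+\tfrac12\delta_{-\gamma})=\tfrac14.$$

Consider any sequence with $\alpha\to0$ and $\varepsilon\log(e/\varepsilon)=o(\alpha)$. By convexity of KL, the equal mixture of the translates of $Q$ by $\pm\gamma$ satisfies $j\le\min S+\alpha/4+o(\alpha)$.

If a Gaussian $P$ has $j(P)\le\min S+\alpha$, then (11) gives $\varepsilon\mathrm{KL}(P|R^0)\le C\alpha\to0$. By Schilder's theorem and Varadhan's lemma, $R^0$ gives mass at most $e^{-c/\varepsilon}$ to the complement of any fixed neighborhood of $\{\pm\gamma\}$. The entropy inequality

$$P(A)\le\frac{\mathrm{KL}(P|R^0)+\log2}{\log(1/R^0(A))}$$

shows that $P$ also concentrates on $\{\pm\gamma\}$. Since $h_{1/2}$ is Gaussian under $P$, every subsequential limit is $\delta_\gamma$ or $\delta_{-\gamma}$. Using (11) again gives $j(P)\ge\min S+3\alpha/8-o(\alpha)$.

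Consequently, there is $\kappa>0$ such that the Gaussian infimum of $j$ exceeds its unrestricted infimum by at least $\alpha/10$ whenever $\alpha\le\kappa$ and $\varepsilon\log(e/\varepsilon)\le\kappa\alpha$. We have $c_1\varepsilon^{3/4}\le\alpha\le c_1$, so both conditions hold after choosing $c_1$ and then $\varepsilon_0$ small.

**The other atoms.** For $x\in[1,2]$, the sign argument shows that every least-action path from $x$ to $0$ is nonnegative. The large deviation bound therefore gives $\sup_t\mathbb E_{R^x}\chi(X_t)\le Ce^{-c/\varepsilon}$. This is uniform in $x$ by compactness and the Lipschitz dependence of the action on $x$.

For a lower bound on the Gaussian infimum of (15), drop these atoms from the interaction term, which is allowed because $\chi\ge0$. For an upper bound on the unrestricted infimum, give them the laws $R^{x_i}$, which minimize their individual costs. Their additional interaction cost is at most $C\alpha ne^{-c/\varepsilon}$. Since $n\le\varepsilon^{-3/4}$, this is at most $\alpha/20$ for small $\varepsilon$.

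Thus $\Delta_{\rm G}\ge\alpha/(20n)$ on an event of probability at least $cw$, and $\mathbb E\Delta_{\rm G}\ge cw^2/n^2$. □
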